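# Semi-Local Convergence of the Newton–HSS Method for Arbitrary Forcing Terms

Claude

*Autonomous unpublished manuscript*

**Abstract:** The standard semi-local criteria for the Newton–HSS method bound the initial residual by a quantity that vanishes as the forcing term $\eta$ tends to one. We prove criteria without this defect. Suppose that $\|F(x_0)\|\le\delta$, that $\|F'(x_0)^{-1}\|\le\gamma$, and that the Hermitian part of $F'(x_0)$ has its spectrum in $[\mu,M]$ with $\mu>0$. If the shift satisfies $\alpha\ge\sqrt{\mu M}$ and $F'$ is $L$-Lipschitz on an explicit ball, then $2L\delta\le\mu^2$ implies convergence for all forcing terms and all numbers of inner steps. This criterion and its error bounds are sharp. For the same shifts, a center-Lipschitz condition with constant $L_0$ suffices if $20\gamma^2L_0\delta\le\max\{\gamma\mu,(1-\eta)/(1+\eta)\}$, where the second entry requires a positive definite Jacobian on the ball. For real systems with $\alpha\ge2/\gamma$ and $M\ge1/\gamma$, this criterion is optimal up to an absolute constant. Both sufficient criteria extend to every $\alpha>0$ once $\mu$ is replaced by an explicit smaller number.

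**Keywords:** Newton–HSS method; semi-local convergence; Kantorovich condition; forcing terms; majorizing sequence

## 1. Introduction

Discretizations of nonlinear convection–diffusion problems, among others, lead to large systems
$$F(x)=0,\tag{1}$$
whose Jacobian is positive definite but not Hermitian. Here $F:\Omega\to\mathbb K^n$ is continuously differentiable on an open set $\Omega\subset\mathbb K^n$, and $\mathbb K$ is $\mathbb R$ or $\mathbb C$. We use the Euclidean norm, and $U(x,R)$ and $\bar U(x,R)$ denote open and closed balls. The Hermitian and skew-Hermitian parts of $F'(x)$ are $H(x)$ and $S(x)$. We call $F'(x)$ positive definite if $H(x)$ is.

Bai and Guo [2] solve (1) by an inexact Newton method [3] whose inner solver is the HSS iteration of Bai, Golub and Ng [4].

**Algorithm NHSS.** Choose $x_0$, a shift $\alpha>0$ and forcing terms $\eta_k\in(0,1)$. For $k=0,1,\dots$ do the following.

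- *Step 1:* Put $d_{k,0}=0$. For $l=0,1,\dots$ solve
$$\begin{aligned}(\alpha I+H(x_k))d_{k,l+1/2}&=(\alpha I-S(x_k))d_{k,l}-F(x_k),\\(\alpha I+S(x_k))d_{k,l+1}&=(\alpha I-H(x_k))d_{k,l+1/2}-F(x_k).\end{aligned}$$
- *Step 2:* Stop at the first $\ell_k\ge1$ for which $d_k=d_{k,\ell_k}$ and $r_k=F(x_k)+F'(x_k)d_k$ satisfy
$$\|r_k\|\le\eta_k\|F(x_k)\|.\tag{2}$$
- *Step 3:* Put $x_{k+1}=x_k+d_k$.

Let $\eta$ be an upper bound for the $\eta_k$. Let $L$ and $L_0$ be the Lipschitz and center-Lipschitz constants of $F'$, and let $\gamma$ and $\delta$ bound $\|F'(x_0)^{-1}\|$ and $\|F(x_0)\|$. Put
$$h=\gamma^2L\delta,\qquad h_0=\gamma^2L_0\delta .$$

Guo and Duff [5] gave a Kantorovich-type analysis of NHSS. Argyros, George, Godavarma and Magreñán [1] corrected its criterion (see also [6,7]) to
$$h\le\bar g_3(\eta)=\frac{(1-\eta)^2}{2(2+\eta+2\eta^2-\eta^3)}.\tag{3}$$
Their main result, [1, Theorem 2], uses $L_0$ to extend (3). Its criterion includes the inequality
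$$\eta+(1+\eta)h\le q(1-2h_0),\quad\text{where } q\in(0,1),\ \ 2L_0q^2=(1+\eta)L(1-q).\tag{4}$$
This is [1, (22)] with the first entry of the minimum in [1, (20)], rearranged.

For general inexact Newton methods, with residuals preconditioned by $F'(x_0)^{-1}$, Shen and Li [8] and Ferreira and Svaiter [9] obtained the respective bound functions
$$g_2(\eta)=\frac{(1-\eta)^2}{(1+\eta)(2+\eta+2\eta^2-\eta^3)},\qquad g_{FS}(\eta)=\frac{(1-\eta)^2}{2(1+\eta)^2}.\tag{5}$$
A center-majorant version of [9] is given in [10]. Variants of NHSS that reuse Jacobians are studied in [11,12].

The bounds in (3)–(5) all vanish as $\eta\to1$, and none of them uses the structure of the inner iteration. We show that a truncated HSS iteration can produce a long step only by reducing a weighted residual in proportion. Let $[\mu,M]\subset(0,\infty)$ contain the spectrum of $H(x_0)$, and put
$$m=\min\Big\{\mu,\ \frac{\alpha(\alpha+\mu)}{\alpha+M}\Big\}.\tag{6}$$
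Thus $m=\mu$ exactly when $\alpha\ge\sqrt{\mu M}$. The value $\sqrt{\mu M}$ is the shift that minimizes the contraction bound of [4]. Our results are as follows.

(i) Under a Lipschitz condition, $2L\delta\le m^2$ implies convergence for all forcing terms and all numbers of inner steps (Theorem 1). Positive definiteness is assumed only at $x_0$. For $\alpha\ge\sqrt{\mu M}$, the criterion and the error bounds are sharp (Example 1).

(ii) Under a center-Lipschitz condition alone, $20h_0\le\max\{\gamma m,(1-\eta)/(1+\eta)\}$ implies convergence (Theorem 2). When the second entry is the larger one, we assume positive definiteness on a ball, as in [1]. For real systems with $\alpha\ge\max\{2/\gamma,\sqrt{\mu M}\}$ and $M\ge1/\gamma$, only the numerical constant can be improved (Theorem 3).

(iii) For small $\eta$, the criteria in (i) and (ii) need not be weaker than (4). Proposition 1 covers this range with a criterion implied by each of (3) and (4).

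The Cayley transform argument and the weight $\alpha I+H$ in Lemma 1 go back to the contraction estimate in [4]. The quadratic majorant is classical [13], and we take the use of $L_0$ from [1]. The new ingredient is inequality (8) below, with the weight frozen at $x_0$.

Section 2 treats the Lipschitz case and Section 3 the criteria involving $L_0$. Section 4 contains the optimality results and an application, and Section 5 concludes.

## 2. Semi-Local Convergence Analysis

We use the following conditions, in which all constants are positive.

$(\mathcal A_1)$ The spectrum of $H(x_0)$ lies in $[\mu,M]$, $\|F'(x_0)^{-1}\|\le\gamma\le1/\mu$, and $\|F(x_0)\|\le\delta$.

$(\mathcal A_2)$ $\bar U(x_0,R)\subset\Omega$, and $\|F'(x)-F'(y)\|\le L\|x-y\|$ for $x,y\in\bar U(x_0,R)$.

$(\mathcal A_3)$ $\bar U(x_0,R)\subset\Omega$, and $\|F'(x)-F'(x_0)\|\le L_0\|x-x_0\|$ for $x\in\bar U(x_0,R)$.

The requirement $\gamma\le1/\mu$ is no restriction, because $\|F'(x_0)^{-1}\|\le1/\mu$. If $(\mathcal A_2)$ holds, we take $L_0\le L$. The constant $L_h+L_s$ of [1] is an admissible $L$.

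Define
$$W=(\alpha+\mu)(\alpha I+H(x_0))^{-1},\qquad\|y\|_W=\|Wy\|.$$
Then
$$\|y\|_W\le\|y\|\le\frac{\alpha+M}{\alpha+\mu}\|y\|_W.\tag{7}$$
For $0\le e\le m$ put
$$\vartheta(e)=\frac{\alpha+\mu-2m+e}{\alpha+\mu-e}=1-\frac{2(m-e)}{\alpha+\mu-e}.$$
Since $m\le\min\{\alpha,\mu\}$, the function $\vartheta$ is nonnegative and increasing, and $\vartheta(e)<1$ for $e<m$.

**Lemma 1.** *Assume $(\mathcal A_1)$, and let $\|F'(x)-F'(x_0)\|\le e<m$. Then $F'(x)$ is positive definite. Let $z_l$ be the HSS iterates for $F'(x)z=-y$ with $z_0=0$, and put $y_l=y+F'(x)z_l$. For every $l\ge1$,*
$$(m-e)\|z_l\|+\|y_l\|_W\le\|y\|_W,\tag{8}$$
$$\|y_l\|_W\le\vartheta(e)^l\|y\|_W.\tag{9}$$

**Proof.** Write $H=H(x)$, $S=S(x)$ and $H_0=H(x_0)$. We have $\|H-H_0\|\le e<\mu$, so $H$ is positive definite. Put
$$B=\tfrac1{2\alpha}(\alpha I+H)(\alpha I+S),\qquad C=\tfrac1{2\alpha}(\alpha I-H)(\alpha I-S).$$
Then $B-C=F'(x)$. Eliminating the half step gives $Bz_{l+1}=Cz_l-y$. With $v_l=z_{l+1}-z_l$, it follows that
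$$y_l=-Bv_l,\qquad y_{l+1}=-Cv_l.\tag{10}$$

The function $(\alpha-\lambda)/(\alpha+\lambda)$ decreases in $\lambda$. Hence, by (6),
$$\|W(\alpha I-H_0)\|\le\max\Big\{\alpha-\mu,\ (\alpha+\mu)\frac{M-\alpha}{M+\alpha}\Big\}=\alpha+\mu-2m.$$
Also $W(\alpha I+H_0)=(\alpha+\mu)I$ and $\|W(H-H_0)\|\le e$. Since $S$ is skew-Hermitian, every vector $v$ satisfies
$$p(v):=\tfrac1{2\alpha}\|(\alpha I+S)v\|=\tfrac1{2\alpha}\|(\alpha I-S)v\|\ge\tfrac12\|v\|.$$
Therefore
$$\|Bv\|_W\ge(\alpha+\mu-e)\,p(v),\qquad\|Cv\|_W\le(\alpha+\mu-2m+e)\,p(v).$$
Together with (10), these inequalities give
$$\|y_{l+1}\|_W\le\vartheta(e)\|y_l\|_W,\qquad\|y_l\|_W-\|y_{l+1}\|_W\ge(m-e)\|v_l\|.$$
Iterating the first yields (9). Summing the second and using the triangle inequality yields (8). $\square$

By (7) and (9), the test (2) is met after finitely many inner steps at any point covered by Lemma 1. Taking $x$ itself as the base point shows that this is true whenever $F'(x)$ is positive definite, as is known from [4].

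Suppose now that $2L\delta\le m^2$, and put
$$\phi(t)=\delta-mt+\frac L2t^2,\qquad t^*=\frac{m-\sqrt{m^2-2L\delta}}{L}.$$
For $\ell\ge1$ and $0\le t<t^*$ define
$$\Phi_\ell(t)=t+\big(1-\vartheta(Lt)^\ell\big)\frac{\phi(t)}{m-Lt}.$$

**Lemma 2.** *The function $\Phi_\ell$ is nondecreasing on $[0,t^*)$, and*
$$t+\frac{2\phi(t)}{\alpha+\mu}\le\Phi_\ell(t)\le t+\frac{\phi(t)}{m-Lt}<t^*.\tag{11}$$

**Proof.** We have $\Phi_\ell(t)=t+\phi(t)w(t)$, where
$$w(t)=\frac2{\alpha+\mu-Lt}\sum_{j=0}^{\ell-1}\vartheta(Lt)^j.$$
The function $w$ is increasing and at least $2/(\alpha+\mu)$. This gives the first inequality in (11), and also
$$\Phi_\ell'(t)=\vartheta(Lt)^\ell+\phi(t)w'(t)\ge0.$$
The second inequality in (11) holds because $\vartheta\ge0$. The third follows from $0=\phi(t^*)>\phi(t)-(m-Lt)(t^*-t)$. $\square$

**Theorem 1.** *Let $\alpha>0$. Assume $(\mathcal A_1)$,*
$$2L\delta\le m^2,\tag{12}$$
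*and $(\mathcal A_2)$ with $R=t^*$. Let the numbers $\ell_k\ge1$ of inner steps be arbitrary. In particular, they may be determined by (2) with any $\eta_k\in(0,1)$.*

*Then the NHSS iterates are well defined, remain in $U(x_0,t^*)$, and converge to the unique zero $x_*$ of $F$ in $\bar U(x_0,t^*)$. Moreover,*
$$\|x_k-x_*\|\le t^*-t_k,\qquad\|F(x_k)\|_W\le\phi(t_k),\tag{13}$$
*where $t_0=0$ and $t_{k+1}=\Phi_{\ell_k}(t_k)$. The sequence $\{t_k\}$ increases to $t^*$.*

**Proof.** We construct increasing numbers $\tau_k$ such that
$$t_k\le\tau_k<t^*,\qquad\|x_k-x_0\|\le\tau_k,\qquad\|F(x_k)\|_W\le\phi(\tau_k).\tag{14}$$
By (7), we may take $\tau_0=0$.

Assume (14) for some $k$. Lemma 1 applies at $x_k$ with $e=L\tau_k<m$, so the step $d_k$ is defined. Put
$$\tau_{k+1}=\tau_k+\frac{\phi(\tau_k)-\|r_k\|_W}{m-L\tau_k}.$$
By (9), $\|r_k\|_W\le\vartheta(L\tau_k)^{\ell_k}\phi(\tau_k)$. Lemma 2 then gives $\tau_k<\tau_{k+1}$ and
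$$t_{k+1}\le\Phi_{\ell_k}(\tau_k)\le\tau_{k+1}\le\tau_k+\frac{\phi(\tau_k)}{m-L\tau_k}<t^*.$$
By (8),
$$\|d_k\|\le\tau_{k+1}-\tau_k,\tag{15}$$
so $\|x_{k+1}-x_0\|\le\tau_{k+1}$. Finally, Taylor's formula, (7) and (15) give
$$\begin{aligned}\|F(x_{k+1})\|_W&\le\|r_k\|_W+\tfrac L2\|d_k\|^2\\&\le\phi(\tau_k)-(m-L\tau_k)(\tau_{k+1}-\tau_k)+\tfrac L2(\tau_{k+1}-\tau_k)^2=\phi(\tau_{k+1}).\end{aligned}$$
This completes the induction.

By (11), $\{t_k\}$ is increasing and bounded, and $\phi(t_k)\to0$. Hence $t_k\to t^*$ and $\tau_k\to t^*$. By (15), $\{x_k\}$ converges to a point $x_*$ with $\|x_k-x_*\|\le t^*-\tau_k$. Since $\phi$ decreases on $[0,t^*]$, (14) gives (13) and $F(x_*)=0$.

Because $Lt^*\le\mu$, the matrix $H(x)$ is positive definite on $U(x_0,t^*)$. The open segment between distinct points $x,y\in\bar U(x_0,t^*)$ lies in this open ball. Thus $\operatorname{Re}\langle F(x)-F(y),x-y\rangle>0$, which proves uniqueness. $\square$

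The analysis also covers the methods of [11,12], which use one Jacobian for several steps. We count their intermediate points as iterates.

**Corollary 1.** *Under the hypotheses of Theorem 1, the iterates still converge to $x_*$ if step $k$ uses $F'(x_j)$ in place of $F'(x_k)$, for an arbitrary $j=j(k)\le k$.*

**Proof.** Put $\lambda_k=\sum_{i<k}\|d_i\|$. Assume inductively that $\lambda_k<t^*$ and $\|F(x_k)\|_W\le\phi(\lambda_k)$, and write $s=\|d_k\|$. Inequality (8) with $e=L\lambda_j$ gives $s\le\phi(\lambda_k)/(m-L\lambda_k)$, so $\lambda_{k+1}<t^*$ by (11). It also gives
$$\|F(x_{k+1})\|_W\le\phi(\lambda_k)-(m-L\lambda_j)s+L(\lambda_k-\lambda_j)s+\tfrac L2s^2=\phi(\lambda_{k+1}).$$
Hence $\lambda_k\to\lambda\le t^*$, and $\{x_k\}$ converges. If $\lambda=t^*$, then $F(x_k)\to0$. If $\lambda<t^*$, then (9) yields
$$(1-\vartheta(L\lambda))\|F(x_k)\|_W\le\|F'(x_j)d_k\|\to0.$$
In both cases the limit is $x_*$. $\square$

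## 3. Semi-Local Convergence Analysis II

When convection dominates, $\gamma$ can be much smaller than $1/\mu$, and (12) does not benefit from this. The next criterion does, and it involves only $L_0$. For $\eta\in(0,1]$ define
$$\kappa=\max\Big\{\gamma m,\ \frac{1-\eta}{1+\eta}\Big\}\in(0,1].\tag{16}$$

**Theorem 2.** *Let $\alpha>0$ and $\eta_k\le\eta$ for all $k$. Assume $(\mathcal A_1)$, $(\mathcal A_3)$ with $R=4\gamma\delta$, and*
$$20\gamma^2L_0\delta\le\kappa.\tag{17}$$
*If $\kappa>\gamma m$, assume also that $F'$ is positive definite on $\bar U(x_0,R)$.*

*Then NHSS is well defined, its iterates remain in $U(x_0,R)$, and they converge R-linearly to the unique zero of $F$ in $\bar U(x_0,R)$. In particular, if $20\gamma L_0\delta\le m$, this holds for all forcing terms in $(0,1)$.*

**Proof.** Put $b=\kappa/\gamma$ and $\rho=L_0R$. By (17),
$$5\rho\le b,\qquad5\gamma\rho\le1.\tag{18}$$
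Let $N$ be the norm $\|\cdot\|_W$ if $\kappa=\gamma m$, and the Euclidean norm otherwise. In both cases $N\le\|\cdot\|$.

*One step.* We claim that there is a constant $\zeta<1$ such that, whenever $x_k\in U(x_0,R)$, the step $d_k$ is defined and
$$(b-\rho)\|d_k\|+N(r_k)\le N(F(x_k)),\qquad N(r_k)\le\zeta N(F(x_k)).\tag{19}$$
If $\kappa=\gamma m$, this is Lemma 1 with $e=\rho$ and $\zeta=\vartheta(\rho)$.

Otherwise $\kappa=(1-\eta)/(1+\eta)$ and $\eta<1$, and the inner iteration terminates by positive definiteness. Take $\zeta=\eta$. By (2),
$$\|F(x_k)\|-\|r_k\|\ge\kappa\big(\|F(x_k)\|+\|r_k\|\big)\ge\kappa\|F'(x_k)d_k\|\ge\kappa(\gamma^{-1}-\rho)\|d_k\|.$$
The right side is at least $(b-\rho)\|d_k\|$, which proves the claim.

*The iterates remain in the ball.* Define
$$V(x)=\|F(x)\|+N(F(x)).$$
Assume that $x_k\in U(x_0,R)$ and $V(x_k)\le2\delta$, as is true for $k=0$. Let $y=x_k+sd_k$, with $s\in[0,1]$, be a point of $\bar U(x_0,R)$. Any two Jacobians in this ball differ by at most $2\rho$. Hence
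$$F(y)=(1-s)F(x_k)+sr_k+E,\qquad\|E\|\le2\rho s\|d_k\|.\tag{20}$$
From (2) and (19) we obtain
$$\|F(y)\|\le\|F(x_k)\|+2\rho s\|d_k\|,\qquad N(F(y))\le N(F(x_k))-(b-3\rho)s\|d_k\|.$$
Adding these inequalities and using (18) gives $V(y)\le V(x_k)\le2\delta$. In particular, $\|F(y)-F(x_0)\|\le3\delta$.

If $\|y-x_0\|$ were equal to $R$, then $(\mathcal A_3)$ would give
$$\|F(y)-F(x_0)\|\ge\frac R\gamma-\frac{L_0R^2}2=4\delta\Big(1-\frac{\gamma\rho}2\Big)\ge3.6\,\delta,$$
a contradiction. So the segment $[x_k,x_{k+1}]$ never meets the boundary sphere. Thus $x_{k+1}\in U(x_0,R)$ and $V(x_{k+1})\le2\delta$.

*Convergence.* By (18), $2\rho\le(b-\rho)/2$. Hence (19) and (20) with $s=1$ give
$$N(F(x_{k+1}))\le N(r_k)+\tfrac12\big(N(F(x_k))-N(r_k)\big)\le\frac{1+\zeta}2N(F(x_k)).$$
Since $\|d_k\|\le N(F(x_k))/(b-\rho)$, the iterates converge R-linearly to a zero of $F$. It is unique because $\|F(x)-F(y)\|\ge(\gamma^{-1}-\rho)\|x-y\|$ on $\bar U(x_0,R)$. $\square$

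**Remark 1.** Condition (4) forces $h<(1-\eta)/(1+\eta)$. Criterion (17) can therefore be weaker by an arbitrarily large factor in two independent ways: $\gamma m/(1-\eta)$ may be large, and $L/L_0$ may be large. Moreover, the majorizing sequence $\{s_k\}$ of [1, (21)] has $s_1=2\gamma\delta$ and $s_{k+1}-s_k\ge\eta(s_k-s_{k-1})$. The ball used there thus has radius at least $2\gamma\delta/(1-\eta)$, whereas the radius in Theorem 2 does not depend on $\eta$.

For small $\eta$, the constant $20$ is wasteful. The next statement covers this range. Its proof is the classical argument by recurrence relations and uses nothing about HSS beyond termination. Put $u_0=0$, $f_0=\delta$ and
$$u_{k+1}=u_k+\frac{(1+\eta)\gamma f_k}{1-\gamma L_0u_k},\qquad f_{k+1}=\eta f_k+\frac L2(u_{k+1}-u_k)^2.\tag{21}$$

**Proposition 1.** *Let $\eta_k\le\eta<1$, and suppose that $\varrho:=1-(1+\eta)h_0>0$ and*
$$\eta+\tfrac12(1+\eta)^2h\le\varrho^2.\tag{22}$$
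*Then $\{u_k\}$ increases to a limit $u^*\le1/(\gamma L_0)$. Suppose further that $(\mathcal A_1)$–$(\mathcal A_3)$ hold with $R=u^*$ and that $F'$ is positive definite on $U(x_0,u^*)$. Then, for every $\alpha>0$, NHSS converges to a zero $x_*$ of $F$, and $\|x_k-x_*\|\le u^*-u_k$.*

**Proof.** Put $\sigma_k=1-\gamma L_0u_k$. Assume that $\sigma_k>0$ and $f_k\le\delta\sigma_k^2$, as is true for $k=0$. Then (21) and (22) give $\sigma_{k+1}\ge\varrho\sigma_k>0$ and
$$f_{k+1}\le\big(\eta+\tfrac12(1+\eta)^2h\big)f_k\le\varrho^2f_k\le\delta\sigma_{k+1}^2.$$
Thus $u^*$ exists, $u^*\le1/(\gamma L_0)$, and $f_k\to0$.

Next, suppose that $\|x_k-x_0\|\le u_k$ and $\|F(x_k)\|\le f_k$. Then $\|F'(x_k)^{-1}\|\le\gamma/\sigma_k$, and (2) gives $\|d_k\|\le u_{k+1}-u_k$. Taylor's formula gives $\|F(x_{k+1})\|\le f_{k+1}$. The conclusion follows by induction. $\square$

**Remark 2.** (a) Condition (4) implies (22) with strict inequality. Indeed, (4) gives $h_0<1/2$, hence $\varrho>0$, and also $q>\eta$ and $q(1-2h_0)\ge(1+\eta)h$. Consequently,
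$$(1-q)(1-2h_0)=\frac{2L_0q}{(1+\eta)L}\,q(1-2h_0)\ge2qh_0\ge2\eta h_0.$$
It follows that
$$\eta+\tfrac12(1+\eta)^2h<q(1-2h_0)\le1-2(1+\eta)h_0<\varrho^2.$$
The sequence $\{s_k\}$ of [1] is (21) started from $f_0=2\delta/(1+\eta)>\delta$. The increments in (21) increase with $u_k$ and $f_k$, so $u^*<\lim s_k$. Proposition 1 therefore contains [1, Theorem 2]. The conditions imposed there on the norm of the HSS iteration matrix and on $\liminf\ell_k$ are not needed.

(b) Condition (22) holds whenever
$$h\le g(\eta):=\frac{1-\eta}{2(1+\eta)^2}.$$
In that case the left side of (22) is at most $(1+3\eta)/4$, while $\varrho\ge(1+3\eta)/(2+2\eta)$ and $1+3\eta\ge(1+\eta)^2$. The bound functions in (3) and (5) satisfy $\bar g_3\le g_2\le(1-\eta^2)g$ and $g_{FS}=(1-\eta)g$.

## 4. Special Cases and Examples

We first show that Theorem 1 is sharp for $\alpha\ge\sqrt{\mu M}$.

**Example 1.** Let $\alpha\ge\sqrt{\mu M}$, $\mathbb K=\mathbb R$, $n=1$ and $x_0=0$.

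(a) Suppose that $2L\delta\le\mu^2$, and take $F=-\phi$. At a point $t\in[0,t^*)$, each inner step multiplies the residual by $(\alpha-F'(t))/(\alpha+F'(t))=\vartheta(Lt)$. Hence $x_k=t_k$. Both bounds in (13) are equalities, for every $k$ and every sequence $\{\ell_k\}$.

(b) Suppose that $2L\delta>\mu^2$. Choose $\varepsilon\in(0,\mu)$ with $\mu^2+\varepsilon^2<2L\delta$, and put $a=(\mu-\varepsilon)/L$. Define $F$ by $F(0)=-\delta$ and
$$F'(x)=\begin{cases}\mu-L|x|,&|x|\le a,\\ \varepsilon e^{-L(|x|-a)/\varepsilon},&|x|>a.\end{cases}$$
Then $F'$ is positive and $L$-Lipschitz on $\mathbb R$, but
$$F(x)<-\delta+\frac{\mu^2+\varepsilon^2}{2L}<0\quad\text{for all }x.$$
Thus (12) is necessary and sufficient for convergence to a zero on the whole class of real problems with data $\mu,M,L,\delta$.

For small shifts, $m$ cannot be replaced by $\mu$.

**Example 2.** Let $0<\alpha<1$, $x_0=1$ and
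$$F(x)=x+2\alpha\int_0^x\max\{1-|s|,0\}\,ds.$$
Here $\mu=M=\gamma=1$, $m=\alpha$, $L=L_0=2\alpha$ and $\delta=1+\alpha$. If all $\eta_k>(1-\alpha)/(1+\alpha)$, then (2) holds after one inner step, and $x_k=(-1)^k$.

For $\alpha\le1/5$ we have $2L\delta<\mu^2$, so some restriction on the shift is needed in that criterion. Also $\kappa=\alpha$ and $h_0=2(1+\alpha)\kappa$. Hence the constant $20$ in (17) cannot be replaced by any number below $1/2$.

The order of (17) is also optimal for large shifts.

**Theorem 3.** *Let $0<\mu\le1/\gamma\le M$, $\alpha\ge\max\{2/\gamma,\sqrt{\mu M}\}$ and $\eta\in(0,1)$, and define $\kappa$ by (16). There are a map $F:\mathbb R^n\to\mathbb R^n$ with $n\le2$, a point $x_0$, and a constant sequence of forcing terms $\eta_k\le\eta$ with the following properties:*

- *$F'$ is positive definite and $L$-Lipschitz on $\mathbb R^n$;*
- *$(\mathcal A_1)$ holds, and $\gamma^2L\delta\le54\kappa$;*
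- *NHSS does not converge to a zero of $F$.*

**Proof.** Multiplying $F$ and $\alpha$ by the same positive number does not change the iterates, so we may assume $\gamma=1$. If $\kappa>1/100$, use the map of Example 1(b) with $F'(0)=1$, $L=1$ and $\delta=0.54$.

Let $\kappa\le1/100$, and identify $\mathbb R^2$ with $\mathbb C$. We construct a cycle of period two. Put
$$\chi=2.01\kappa,\qquad\ell=\lfloor\alpha\rfloor,\qquad a=\alpha\tanh\frac\chi{2\ell},\qquad b=\alpha\tan\frac{\pi-\chi}{2\ell},\qquad J=a+ib.$$
We have $\ell\ge2$, $1\le\alpha/\ell<3/2$ and $\tanh(\chi/2)>\kappa$. The concavity of $\tanh$, and the bounds $u\le\tan u\le4u/\pi$ on $[0,\pi/4]$, give
$$\mu\le\kappa<a<0.016,\qquad1<b<3,\qquad1<|J|^2<9.01.\tag{23}$$

Multiplication by $J$ has Hermitian part $aI$. For this matrix, an HSS step multiplies the residual by
$$T=\frac{\alpha-a}{\alpha+a}\cdot\frac{\alpha-ib}{\alpha+ib}=e^{-\chi/\ell}e^{-i(\pi-\chi)/\ell}.$$
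Put $\zeta=T^\ell=-e^{-(1-i)\chi}$. Then $|\zeta|<(1-\kappa)/(1+\kappa)\le\eta$. Choose a constant forcing term strictly between $|T|^\ell$ and $\min\{\eta,|T|^{\ell-1}\}$. At any point $z$ with $F'(z)=J$ and $F(z)\ne0$, NHSS then performs exactly $\ell$ inner steps, and its step is
$$d=-(1-\zeta)J^{-1}F(z).\tag{24}$$

Define
$$v=J\,\frac{1+\zeta}{1-\zeta}=J\,\frac{\sinh\chi-i\sin\chi}{\cosh\chi+\cos\chi}.$$
Comparing power series gives
$$|v|^2=|J|^2\,\frac{\cosh\chi-\cos\chi}{\cosh\chi+\cos\chi}\le\frac{|J|^2\chi^2}2.\tag{25}$$
Moreover, $\arg v=\arg J-\psi$, where $\arg J\in(\pi/4,\pi/2)$, $\psi\in(0,\pi/4)$ and $\tan\psi=\sin\chi/\sinh\chi>0.99$. So $w=v/|v|$ satisfies
$$c:=\operatorname{Re}w>\sin\psi>0.7.$$

Let $\langle\cdot,\cdot\rangle$ be the real inner product on $\mathbb R^2$. Put $L=2|v|/c^2$, $x_0=1$ and
$$F(z)=Jz+Lw\int_0^{\langle w,z\rangle}\max\{c-|s|,0\}\,ds.$$
The derivative of the second term is positive semidefinite and $L$-Lipschitz, and it vanishes at $z=\pm1$. Hence $F'$ is positive definite and $F'(\pm1)=J$. By (23), $(\mathcal A_1)$ holds with $\delta=|F(1)|$. Furthermore,
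$$F(\pm1)=\pm(J+v)=\pm\frac{2J}{1-\zeta}.$$
By (24), $x_k=(-1)^k$, although $F(0)=0$. Finally, (23) and (25) give $\delta\le1.02|J|$ and
$$L\delta\le\frac{\sqrt2\cdot9.01\cdot1.02\cdot2.01}{0.49}\,\kappa<54\kappa.\qquad\square$$

The bounds $\mu$, $M$ and $\gamma=1$ can all be made exact in this construction. It suffices to append the decoupled linear equations with coefficients $\mu+i\sqrt{1-\mu^2}$ and $M$, started at their solutions.

Our last example is the test problem of [1,5], started here at zero.

**Example 3.** Discretize $-\nabla^2u+q(u_x+u_y)=-e^u$ on the unit square, with zero boundary values, by central differences on $99\times99$ interior nodes. With mesh width $\Delta=0.01$, this gives
$$F(u)=Au+\Delta^2e^u,\qquad A=D+\tfrac{q\Delta}2K.$$
Here $D$ is the five-point matrix with diagonal entries $4$, and
$$(Ku)_{ij}=u_{i+1,j}-u_{i-1,j}+u_{i,j+1}-u_{i,j-1}.$$
Let $600\le q\le8000$ and $x_0=0$. Then $\delta=99\Delta^2$. The eigenvalues of $H(0)=D+\Delta^2I$ allow the choices $\mu=20\Delta^2$ and $M=8.1$. Thus $m=\mu$ for $\alpha\ge0.13$.

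To find $\gamma$, use the multiplier $\varphi_{ij}=2.2-(i+j)\Delta\in[0.2,2.2]$. Summation by parts gives
$$\langle Du,\varphi u\rangle\ge0.2\langle Du,u\rangle,\qquad\langle Ku,\varphi u\rangle=\Delta\big(2\|u\|^2-\tfrac12\langle Du,u\rangle\big).$$
Since $q\Delta^2\le0.8$, we get $\langle F'(0)u,\varphi u\rangle\ge q\Delta^2\|u\|^2$. We may therefore take $\gamma=2.2/(q\Delta^2)$, which is below $1/\mu$.

Now $R=4\gamma\delta\le1.452$, and $(\mathcal A_3)$ holds with $L_0=\Delta^2(e^R-1)/R$. Hence
$$20\gamma L_0\delta=5\Delta^2(e^R-1)<17\Delta^2<m.$$
By Theorem 2, NHSS converges from $x_0=0$ for every $\alpha\ge0.13$ and every sequence of forcing terms in $(0,1)$. This includes the values $q=600$ and $q=2000$ with $\alpha=q\Delta/2$ that are used in [1].

## 5. Conclusions

The dependence on the forcing term in the criteria of [1,5] can be removed by using the structure of the HSS iteration.

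(a) For $\alpha\ge\sqrt{\mu M}$ and a Lipschitz Jacobian, NHSS converges under the Kantorovich-type condition $2L\delta\le\mu^2$, however early its inner iterations are stopped. The condition is sharp, and NHSS applied to a scalar quadratic attains the error bounds.

(b) Under a center-Lipschitz condition, the admissible size of $\gamma^2L_0\delta$ is at least $\kappa/20$, with positive definiteness on the ball assumed when $\kappa>\gamma m$. In the parameter range of Theorem 3, it is at most $54\kappa$ for real systems.

We have not determined the best constant in (17), and we do not claim that (12) is sharp for $\alpha<\sqrt{\mu M}$.

## References

1. Argyros, I.K.; George, S.; Godavarma, C.; Magreñán, A.A. Extended convergence analysis of the Newton–Hermitian and skew–Hermitian splitting method. *Symmetry* **2019**, *11*, 981.
2. Bai, Z.Z.; Guo, X.P. On Newton-HSS methods for systems of nonlinear equations with positive-definite Jacobian matrices. *J. Comput. Math.* **2010**, *28*, 235–260.
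3. Dembo, R.S.; Eisenstat, S.C.; Steihaug, T. Inexact Newton methods. *SIAM J. Numer. Anal.* **1982**, *19*, 400–408.
4. Bai, Z.Z.; Golub, G.H.; Ng, M.K. Hermitian and skew-Hermitian splitting methods for non-Hermitian positive definite linear systems. *SIAM J. Matrix Anal. Appl.* **2003**, *24*, 603–626.
5. Guo, X.P.; Duff, I.S. Semilocal and global convergence of the Newton-HSS method for systems of nonlinear equations. *Numer. Linear Algebra Appl.* **2011**, *18*, 299–315.
6. Argyros, I.K.; George, S.; Magreñán, A. Improved semi-local convergence of the Newton-HSS method for solving large systems of equations. *Appl. Math. Lett.* **2019**, *98*, 29–35.
7. Argyros, I.K.; George, S.; Senapati, K. Extending the applicability of the inexact Newton-HSS method for solving large systems of nonlinear equations. *Numer. Algorithms* **2020**, *83*, 333–353.
8. Shen, W.P.; Li, C. Kantorovich-type convergence criterion for inexact Newton methods. *Appl. Numer. Math.* **2009**, *59*, 1599–1611.
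9. Ferreira, O.P.; Svaiter, B.F. A robust Kantorovich's theorem on the inexact Newton method with relative residual error tolerance. *J. Complexity* **2012**, *28*, 346–363.
10. Argyros, I.K.; Hilout, S.; Magreñán, Á.A. Robust semi-local convergence analysis for inexact Newton method. *Appl. Math. Comput.* **2014**, *227*, 741–754.
11. Wu, Q.; Chen, M. Convergence analysis of modified Newton-HSS method for solving systems of nonlinear equations. *Numer. Algorithms* **2013**, *64*, 659–683.
12. Li, Y.; Guo, X.P. Semilocal convergence analysis for MMN-HSS methods under Hölder conditions. *East Asian J. Appl. Math.* **2017**, *7*, 396–416.
13. Ortega, J.M.; Rheinboldt, W.C. *Iterative Solution of Nonlinear Equations in Several Variables*; Academic Press: New York, NY, USA, 1970.
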